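# The cost of low latency in unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wireless network with domination number $\gamma$ can relay all of its traffic through a connected dominating set (CDS) of $O(\gamma)$ nodes, but the resulting routes may be long. Validi and Buchanan showed that insisting on the least possible latency, namely the diameter, can force a backbone whose size is not bounded by any function of $\gamma$. We determine what a little slack buys in connected unit disk graphs under hop-based distances. If a sufficiently large multiple of $\log\gamma$ extra hops is allowed, then the worst-case size of a smallest backbone is $\gamma^{4/3}$, up to polylogarithmic factors. A constant number of extra hops brings the exponent arbitrarily close to $4/3$, and no constant brings it lower. If the latency may grow by a factor $1+\varepsilon$ plus a sufficiently large multiple of $\log(1/\varepsilon)$ hops, then the worst-case ratio of backbone size to $\gamma$ is $\varepsilon^{-1/2}$, up to factors polylogarithmic in $1/\varepsilon$. Our backbones give these guarantees for every pairwise distance and can be found in polynomial time from the node coordinates. The lower bounds hold even when only the diameter must be approximated. The $4/3$ upper bound extends to all connected string graphs.

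**Keywords:** connected dominating set; virtual backbone; latency; unit disk graph; string graph; additive spanner

## 1 Introduction

A virtual backbone is a set of nodes that forward messages on behalf of a wireless network. A small backbone is cheap to maintain, while a large one can offer shorter routes. This paper is about the rate at which size must be traded for latency.

Let $G=(V,E)$ be a connected, undirected graph. For $D\subseteq V$, let $\operatorname{dist}^D(u,v)$ be the least number of edges on a $u$-$v$ path with all interior vertices in $D$. We use the hop-based form of a definition of Validi and Buchanan (2020).

**Definition 1** (latency-$s$ CDS). *A set $D\subseteq V$ is a latency-$s$ CDS if $\operatorname{dist}^D(u,v)\le s$ for all $u,v\in V$. The least size of such a set is denoted $\gamma^{lat}_s(G)$.*

Such a set exists exactly when $s\ge\operatorname{diam}(G)$. For large $s$, fewer than $3\gamma$ vertices suffice, where $\gamma$ is the domination number. At the other extreme, Validi and Buchanan (2020, Proposition 5) exhibit a large "cost of low latency." The product $K_q\,\square\,P_s$ of a clique and a path has diameter $s$ and $\gamma\le s$, yet a latency-$s$ CDS needs a constant fraction of its $qs$ vertices. This example is a unit disk graph, as the points $(i,j/q)$ show. So even in the standard model of wireless networks, optimal latency cannot be paid for in terms of $\gamma$.

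That example becomes cheap as soon as one extra hop is allowed. This leaves open whether low latency is inherently expensive, or whether only *exactly* optimal latency is.

**Question.** How large can $\gamma^{lat}_s(G)$ be, in terms of $\gamma$, when $G$ is a unit disk graph and $s$ is slightly larger than $\operatorname{diam}(G)$?

Table 1 gives our answer. Extra hops do make the cost bounded in terms of $\gamma$, but no constant number of them makes it close to linear.

**Table 1:** Backbone sizes in connected unit disk graphs with $\gamma\ge2$. Here $C$ is a sufficiently large absolute constant, $k\ge 1$ is a fixed integer, and $0<\varepsilon\le 1/2$.

| latency $s$ | always sufficient | sometimes necessary |
|---|---|---|
| $\operatorname{diam}+Ck$ | $O(\gamma^{4/3+1/k})$ | $\Omega((\gamma/\log\gamma)^{4/3})$ |
| $\operatorname{diam}+C\log\gamma$ | $O(\gamma^{4/3}\log^{14}\gamma)$ | $\Omega(\gamma^{4/3}/\log^{4}\gamma)$ |
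| $(1+\varepsilon)\operatorname{diam}+C\log\frac1\varepsilon$ | $O(\gamma\,\varepsilon^{-1/2}\log^{15}\frac1\varepsilon)$ | $\Omega(\gamma\,\varepsilon^{-1/2}/\log^{2}\frac1\varepsilon)$ |

The upper bounds hold for the following stronger notion, which protects nearby pairs as well as distant ones.

**Definition 2** ($(\alpha,\beta)$-backbone). *A set $D\subseteq V$ is an $(\alpha,\beta)$-backbone if $\operatorname{dist}^D(u,v)\le\alpha\operatorname{dist}(u,v)+\beta$ for all $u,v\in V$.*

An $(\alpha,\beta)$-backbone is a latency-$s$ CDS for $s=\alpha\operatorname{diam}(G)+\beta$. Thus, Table 1 determines the worst-case exponents for both notions.

### 1.1 Previous Work

In unit disk graphs, backbones of size $O(\gamma)$ are known to preserve the diameter (Li et al., 2007) and all hop distances (Alzoubi et al., 2003) within constant factors. Du et al. (2010) give an approximation scheme for the smallest CDS with routing cost within a factor $\alpha\ge5$ of optimal. See Kuo (2018) for general graphs. Recently, Dehaleesan et al. (2026) obtained routes of length $\lceil\frac32\operatorname{dist}\rceil+2$ using a bounded number of representatives per grid square.

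The closest upper bound that we know is due to Kisfaludi-Bak and Marx (2026), who construct induced subset spanners for unit disk graphs. Their sparsification step keeps $O(\varepsilon^{-6})$ vertices per grid square and yields $(1+\varepsilon,O(1))$-backbones of size $\operatorname{poly}(1/\varepsilon)\cdot\gamma$. We are not aware of an earlier determination of the exponent of $1/\varepsilon$, or of the exponent of $\gamma$ under additive slack. Length slack $1+\varepsilon$ has also been studied for edge costs in planar graphs (Hershkowitz et al., 2026). The exponent $4/3$ of Abboud and Bodwin (2017) concerns a different quantity, the number of edges in an additive spanner of a general $n$-vertex graph.

We borrow several tools:

- Cutting a plane graph open along a tree follows Klein (2006).
- The idea of exploiting bounded differences between distances around a face comes from work on unit-Monge matrices (Abboud et al., 2018; Chang et al., 2018).
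- Recursion on shortest-path separators follows Lipton and Tarjan (1979) and Thorup (2004). Such separators are known for unit disk graphs (Yan et al., 2012; Harb et al., 2024), and Chang et al. (2025) and Davies (2025) develop the planar-like metric structure of string graphs. We prove the separator statement that we need, but claim no novelty for it.
- The core of our lower bound is a subdivided weighted grid, in the spirit of Gavoille et al. (2004). Its shortest paths obey the threshold rule that Christ et al. (2012) use for digital line segments.

### 1.2 Notation and Terminology

A *geodesic* is a shortest path, possibly with just one vertex. We identify a path with its vertex set when convenient. The closed neighborhood of $S\subseteq V$ is $N[S]$. Logarithms have base two unless indicated otherwise. In Sections 2 and 3, hidden constants are absolute unless a parameter is said to be fixed.

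A *unit disk graph* has points of the plane as vertices, two being adjacent when their Euclidean distance is at most one. A graph $G$ is a *string graph* if there are a plane graph $\Gamma$ and connected subgraphs $R_v$ of $\Gamma$, called *strings*, such that distinct $u,v\in V$ are adjacent exactly when $R_u$ and $R_v$ share a vertex. This class includes intersection graphs of disks with arbitrary radii. For a unit disk graph, let $R_v$ consist of the segments from $v$ to the midpoints of its edges, and let $\Gamma$ be the arrangement of all these segments.

### 1.3 Our Contributions

In Section 2, we prove the upper bounds (Theorems 1 and 2). The main step shows that all distances up to $L$ can be nearly preserved with roughly $\gamma\sqrt L$ vertices.

In Section 3, we prove the lower bounds (Theorem 3). We build unit disk graphs in which many nearly diametral pairs must use routes that overlap in the plane but can share few relay nodes.

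In Section 4, we list the questions that remain.

## 2 Constructing Small Low-Latency Backbones

This section proves the following two theorems. In both, $C$ is an absolute constant and $\gamma$ is the domination number of the given graph.

**Theorem 1** (Additive slack). *For every integer $k\ge1$, every connected string graph has a $(1,Ck)$-backbone of size*
$$O\big(\gamma^{4/3}(\gamma^{1/k}+\log^{14}(2\gamma))\big).$$

**Theorem 2** (Multiplicative slack). *For every integer $k\ge1$ and every $0<\varepsilon\le1$, every connected unit disk graph has a $(1+\varepsilon,Ck)$-backbone of size*
$$O\big(\gamma\,(k/\varepsilon)^{1/2}\,((k/\varepsilon)^{1/k}+\log^{14}(2k/\varepsilon))\big).$$

The upper bounds in Table 1 follow by taking $k$ fixed, $k=\lceil\log\gamma\rceil$, and $k=\lceil\log(1/\varepsilon)\rceil$, respectively.

### 2.1 Cells and Excess

Fix a connected string graph $G$ and a dominating set $W$. Put $g=|W|$ and $\lambda=\log(2g)$. Assign each vertex a *dominator* from $W$ in its closed neighborhood, with members of $W$ assigned to themselves. The vertices with a common dominator form a *cell*.

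Two vertices of a cell are within distance two. Hence, a geodesic has at most three vertices in each cell and at most $3g$ vertices in total. The *area* of a family of paths is the number of cells met by at least one of them.

Given $D\subseteq V$, let an edge cost $1$ if both of its ends are in $D$, and $17$ otherwise. Define the *excess*
$$\operatorname{ex}_D(u,v):=(\text{least cost of a } u\text{-}v\text{ walk})-\operatorname{dist}(u,v).$$
Enlarging $D$ never increases the excess, and the excess is zero if $D$ contains a $u$-$v$ geodesic. The triangle inequality gives
$$\operatorname{ex}_D(u,w)\le \operatorname{ex}_D(u,v)+\operatorname{ex}_D(v,w)\quad\text{if } v \text{ is on a } u\text{-}w\text{ geodesic},\tag{1}$$
$$\operatorname{ex}_D(u',v)\le \operatorname{ex}_D(u,v)+18\operatorname{dist}(u,u').\tag{2}$$
We say that $D$ *serves* a family of geodesics with excess $e$ if the two ends of each member have excess at most $e$. The next lemma shows that it suffices to control the excess.

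**Lemma 1.** *There is a set $D_0$ of $O(g^{4/3})$ vertices such that*
$$\operatorname{dist}^{D\cup D_0}(u,v)\le\operatorname{dist}(u,v)+\operatorname{ex}_D(u,v)$$
*for all $D,u,v$. In a unit disk graph, $O(\gamma)$ vertices suffice.*

*Proof.* Form a graph on $W$ by joining two dominators when an edge of $G$ runs between their cells. By Althöfer et al. (1993), every $g$-vertex graph has a subgraph with $O(g^{4/3})$ edges in which the ends of each original edge are within distance five. Let $D_0$ consist of $W$ and, for each edge of such a subgraph, a path of length at most three in $G$ between its ends. The dominators of adjacent vertices are then within distance $15$ in $G[D_0]$.

Take a cheapest $u$-$v$ walk. Replace each edge $xy$ of cost $17$ by a walk of length at most $17$ that goes from $x$ to its dominator, through $D_0$ to the dominator of $y$, and then to $y$. An interior vertex outside $D\cup D_0$ now lies between two visits to its dominator and can be skipped. This proves the inequality.

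In a unit disk graph, apply the same argument with a maximal independent set as $W$. Then $g\le5\gamma$, and the graph on $W$ has bounded degree by a packing argument, so we can keep all of its edges. □

Below, $b\ge2$ is a parameter that trades size against excess. In Lemmas 2–4, we may assume that $b$ is an integer, since rounding it up affects only constants.

### 2.2 Serving Long Geodesics

We begin with geodesics that have essentially one source.

**Lemma 2.** *Let $\mathcal P$ be a family of geodesics of area $A$. Suppose that each has at most $\ell$ vertices and starts within distance one of a vertex $z$. Then $O(b\lambda A)$ vertices serve $\mathcal P$ with excess $O(1+\log_b\ell)$.*

*Proof.* Assume $\ell\le3g$, and let $h=\lceil\log_b\ell\rceil=O(\lambda)$. Number the positions on each path from zero, and write $P[i,j]$ for the part of $P$ in positions $i$ through $j$, ignoring negative positions. A position differs by at most one from the distance to $z$. So the positions at which members of $\mathcal P$ visit a given cell differ by at most four.

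For each $r\in\{0,\dots,h-1\}$ and each positive multiple $j$ of $b^r$, consider the paths that have a position $j$. Choose a maximal set of them whose segments $P[j-b^r,j]$ pairwise have no cell in common. For each chosen path, put $P[j-3b^{r+1},j]$ into $D$.

For fixed $r$, a cell meets chosen segments for at most six values of $j$, and each segment meets at least $b^r/3$ cells. Thus, at most $18A/b^r$ segments are chosen. This gives $|D|=O(hbA)$.

We now travel backward from the last vertex of a path, in rounds $r=0,1,\dots,h$. At the start of round $r\ge1$, we will be at some position $x$ of some $P\in\mathcal P$ with $P[x-2b^r,x]\subseteq D$. Round zero does not need this property, as it walks along at most two edges of $P$.

If $x\le2b^r$, walk to the start of $P$ and stop. This happens by round $h$. Otherwise, let $j$ be the largest multiple of $b^r$ with $j\le x$. By maximality, $P[j-b^r,j]$ has a cell in common with a chosen segment $P'[j-b^r,j]$. Walk back along $P$ to this cell and jump to that segment, arriving at position $x'$. Since $j-b^r\le x'\le j$, we have $P'[x'-2b^{r+1},x']\subseteq D$, as the next round requires.

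There are at most $h$ jumps. Each costs at most $34$ and raises the position by at most four. Every other step lowers the position by one, and all but two of these steps cost one. We finish within distance two of the start of the original path, so the excess is $O(h+1)$. □

A standard hitting-set argument extends this to all long geodesics.

**Lemma 3.** *Let $\mathcal P$ be a family of geodesics of area $A$, each having at least $\ell'>0$ and at most $\ell$ vertices. Then $O(b\lambda^2A^2/\ell')$ vertices serve $\mathcal P$ with excess $O(1+\log_b\ell)$.*

*Proof.* By (2), it suffices to keep one path for each pair of end cells. At most $A^2$ paths remain, and each meets at least $\ell'/3$ of the $A$ cells. The greedy algorithm therefore finds $O(\lambda A/\ell')$ cells that together meet all of them.

Split each path at a vertex in a selected cell. For each selected cell, apply Lemma 2 to the pieces that start there, with its dominator as $z$. The claim follows from (1). □

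### 2.3 Serving the Pairs Between Two Geodesics

Between two geodesics of length $\ell$ there are about $\ell^2$ pairs of vertices. When the geodesics meet, planarity lets us serve all of these pairs with roughly $\ell$ paths.

**Lemma 4.** *Let $S$ and $S'$ be geodesics with a common vertex, and let $U=S\cup S'$. There is a set $D$ of $O(b\lambda|U|^2)$ vertices such that $\operatorname{ex}_D(x,y)=O(1+\log_b|U|)$ for all $x\in S$ and $y\in S'$.*

*Proof.* Start with $D=U$.

*Step 1: cutting the plane.* We grow a tree $Z$ in $\Gamma$, starting from one vertex of a string of $U$. While some string of $U$ misses $Z$, the connectivity of $G[U]$ gives adjacent $u,u'\in U$ such that $R_u$ misses $Z$ and $R_{u'}$ meets it. Attach to $Z$ a path in $R_{u'}$ that starts in $R_u$ and stops upon reaching $Z$.

At the end, $Z$ meets every string of $U$ and is contained in their union. If $Z$ is a single vertex, then $U$ is a clique and we are done.

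Otherwise, cut $\Gamma$ open along $Z$. That is, double each edge of $Z$ and split its vertices, so that the tour around $Z$ becomes the boundary cycle of a new face. Call the resulting plane graph $\Gamma'$. A *link* is a walk in $\Gamma'$ whose image in $\Gamma$ lies in a single string.

Each attached path inserts one out-and-back excursion into the tour, splitting at most one earlier link. So the new boundary cycle is a concatenation of $\nu\le2|U|$ links. Let $p_0,\dots,p_{\nu-1}$ be their starting vertices, in cyclic order.

Let $\mu(i,j)$ be the least number of links that form a $p_i$-$p_j$ walk. Walking along the boundary shows that
$$\mu(i,j)\le\nu\qquad\text{and}\qquad|\mu(i',j)-\mu(i,j)|\le|i'-i|.$$
To *buy* $(i,j)$ means to add to $D$ the at most $\nu$ vertices of $G$ whose strings carry the links of one optimal $p_i$-$p_j$ walk.

*Step 2: buying few walks.* Let $h=\lceil\log_b\nu\rceil$. For $r=h,h-1,\dots,0$, we establish the following.

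> $(*_r)$ Whenever $i<j$ and $b^r$ divides $i$, some $p_i$-$p_j$ walk consists of at most $\mu(i,j)+2(h-r)$ links, all carried by strings of $D$.

For $r=h$, buy every $(0,j)$.

Now assume $(*_{r+1})$. Let $i'$ be a multiple of $b^r$ but not of $b^{r+1}$, and let $i$ be the largest multiple of $b^{r+1}$ below $i'$. On the indices $j>i'$, the function
$$\varphi(j)=\mu(i',j)-\mu(i,j)$$
takes at most $2b^{r+1}$ values. For each value, buy $(i',j')$ for the *largest* $j'$ that attains it. Over all choices of $i'$, this makes at most $2b\nu$ purchases.

Given $j>i'$, take the purchased $j'\ge j$ with $\varphi(j')=\varphi(j)$. Consider the $p_i$-$p_j$ walk from $(*_{r+1})$ and the purchased $p_{i'}$-$p_{j'}$ walk. Their ends lie on one face in the order $i<i'<j\le j'$, so the walks share a vertex.

Exchanging their continuations at that vertex produces a $p_{i'}$-$p_j$ walk and a $p_i$-$p_{j'}$ walk, and raises the total number of links by at most two. The latter walk has at least $\mu(i,j')$ links. Hence, the former has at most
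$$\mu(i,j)+2(h-r-1)+\mu(i',j')+2-\mu(i,j')=\mu(i',j)+2(h-r)$$
links, where the equality uses $\varphi(j')=\varphi(j)$. This proves $(*_r)$.

Since $|U|\le 6g$, we have $h=O(\lambda)$, and so $|D|=O(b\lambda|U|^2)$.

*Step 3: routing.* Let $v_0,\dots,v_d$ be a geodesic from $x\in S$ to $y\in S'$, with $d\ge1$. Mark each index whose string meets $Z$. The indices $0$ and $d$ are marked, and every marked vertex is within distance one of $S$ or of $S'$.

Let $e<d$ be the last marked index with $v_e\in N[S]$, and let $f$ be the next marked index. Then $v_f\in N[S']$. As $S$ and $S'$ are geodesics contained in $D$, inequality (2) bounds both $\operatorname{ex}_D(x,v_e)$ and $\operatorname{ex}_D(v_f,y)$ by $18$. It remains to treat the pair $v_e,v_f$, and we may assume $f\ge e+2$.

The strings of $v_{e+1},\dots,v_{f-1}$ miss $Z$. So the strings of $v_e,\dots,v_f$ carry a walk that meets $Z$ only at its two ends. Lift this walk to $\Gamma'$, and extend each end along the boundary by one link, to vertices $p_i$ and $p_j$. The result has at most $f-e+3$ links.

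Every vertex whose string contains the image of $p_i$ is within distance two of $v_e$. The same holds for $p_j$ and $v_f$. If $i=j$, then $\operatorname{dist}(v_e,v_f)\le4$. Otherwise, $(*_0)$ gives a walk in $G[D]$ of length at most $f-e+2+2h$ whose ends are within distance two of $v_e$ and $v_f$. In both cases $\operatorname{ex}_D(v_e,v_f)=O(h+1)$, and (1) completes the proof. □

### 2.4 A Hierarchy of Separators

**Lemma 5.** *Fix $z\in V$ and a geodesic $P_v$ from $z$ to each $v\in V$. For every $X\subseteq V$, some three of these geodesics have a union $T$ such that each component of $G-N[T]$ contains at most $|X|/2$ vertices of $X$.*

*Proof.* We may assume that every vertex of $\Gamma$ lies in a string. By attaching pendant vertices to strings if necessary and adding edges, we may also assume that $\Gamma$ is a triangulation. Fix a vertex $x_0$ of $R_z$. For each vertex $x$ of $\Gamma$, choose $v(x)$ with $x\in R_{v(x)}$, and choose an $x_0$-$x$ path $\omega_x$ within the strings of $P_{v(x)}$.

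Suppose the lemma fails. Then, for each edge or face $\tau$ of $\Gamma$, deleting $N[\bigcup_{x\in\tau}P_{v(x)}]$ leaves a component with more than half of $X$. Let $Y_\tau$ be the union of the strings of that component. It is connected and misses $\omega_x$ for every $x\in\tau$. If $e$ is an edge of a face $f$, then $Y_f\subseteq Y_e$, because the two components intersect.

For an edge $e=xy$, the sum $\omega_x+e+\omega_y$ modulo two has even degree everywhere. It is therefore the boundary of exactly two sets of faces, which are complementary. All faces incident with $Y_e$ lie in the same one of these sets. Let $B_e$ be the other set.

Let $f$ be a face with edges $e_1,e_2,e_3$. The sum $\{f\}+B_{e_1}+B_{e_2}+B_{e_3}$ modulo two has empty boundary, so it is either empty or the set of all faces. A face incident with $Y_f$ belongs to none of the four summands. Hence, the sum is empty.

Add these equations over all faces $f$. Each $B_e$ occurs twice, so the set of all faces is empty, a contradiction. □

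Given $z\in V$, $X\subseteq W$, and a threshold $a_0>0$, we build a *hierarchy* of vertex sets, called *parts*. The root is $V$. A part $K$ with $|K\cap X|\le a_0$ is a leaf. Any other part is *internal*, and its three *separator paths* are the geodesics that Lemma 5 gives for $K\cap X$. Its children are the nonempty intersections of $K$ with the components of $G-N[T]$.

Parts at the same depth are disjoint, and $|K\cap X|$ at least halves from parent to child. So internal parts occur at no more than $\lambda$ depths, and
$$\sum_{K\text{ internal}}|K\cap X|\le\lambda|X|.\tag{3}$$
In particular, there are at most $3\lambda|X|/a_0$ separator paths.

A path *belongs to* $K$ if $K$ contains its vertices and their dominators. These vertices together induce a connected subgraph, which gives the following rule.

**Descent rule.** *If a path belongs to an internal part $K$ and none of its vertices is within distance two of a separator path of $K$, then it belongs to a child of $K$.*

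### 2.5 Serving Short Geodesics

Lemma 3 is efficient when the area is small, while the cost of Lemma 4 does not depend on the area. The two balance at an area of about $\ell^{3/2}$.

**Lemma 6.** *There is an absolute constant $C_0\ge2$ such that the following holds for all real $\ell\ge1$ and $b\ge C_0\lambda^2$. Let $S$ be a geodesic, and let $\mathcal P$ be a family of geodesics of area $A$, each having at most $\ell$ vertices and starting within distance three of $S$. Then at most $A\sqrt\ell\,b^6$ vertices serve $\mathcal P$ with excess $O(1+\log_b\ell)$.*

*Proof.* We use induction on $\lfloor\ell\rfloor$, for all $b$ simultaneously.

Cut $S$ into subpaths of $\lceil\ell\rceil$ vertices, with the last possibly shorter. Assign each member of $\mathcal P$ to a subpath within distance three of its start. If the families of two subpaths meet a common cell, then the subpaths are within distance $2\ell+6\le8\ell$. Since $S$ is a geodesic, each cell is met by at most ten families. Their areas thus sum to at most $10A$.

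Fix one subpath $S_0$, with first vertex $z$. Let $X$ be the set of dominators of the cells met by its family, and let $a=|X|$. Put
$$a_0=\ell^{3/2}b^{-4}\qquad\text{and}\qquad\ell'=\ell\,b^{-8},$$
and build the hierarchy for $z$, $X$, and $a_0$.

Move each path of the family down the hierarchy, maintaining a suffix that belongs to the current part. At an internal part, check whether the suffix has a vertex within distance two of one of the part's separator paths. If so, cut the suffix just after the last such vertex, and *record* that separator path. By the descent rule, what remains is empty or belongs to a child.

The final suffix is the *tail*, and the rest of the path is the *head*. A nonempty tail belongs to a leaf. We serve heads, long tails, and short tails separately.

*Heads.* A nonempty head starts within distance three of $S_0$. It ends within distance two of a vertex on the last recorded separator path, and that vertex is within distance $2\ell+4$ of $z$. Apply Lemma 4 to $S_0$ and each separator path, truncated at distance $2\ell+4$ from $z$. By (2), this serves all heads with excess $O(1+\log_b\ell)$. The number of vertices used is
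$$O(\lambda a/a_0)\cdot O(b\lambda\ell^2)=O(a\sqrt\ell\,b^5\lambda^2).$$

*Tails with at least $\ell'$ vertices.* Group these by leaf. Each group has area at most $a_0$, and the areas sum to at most $a$. Lemma 3 serves them with excess $O(1+\log_b\ell)$, using
$$O(b\lambda^2a\,a_0/\ell')=O(a\sqrt\ell\,b^5\lambda^2)$$
vertices.

*Tails with fewer than $\ell'$ vertices.* Nonempty tails of this kind exist only if $\ell'>1$. Group them by their last recorded separator path, using $S_0$ for paths that were never cut. Each tail starts within distance three of the path of its group.

A group for a separator path of $K$ has area at most $|K\cap X|$. By (3), the areas sum to at most $(3\lambda+1)a$. Apply the induction hypothesis to each group with parameters $\ell'$ and $b^{3/2}$. This uses at most
$$(3\lambda+1)a\sqrt{\ell'}\,b^9=(3\lambda+1)a\sqrt\ell\,b^5$$
vertices.

Summing over the subpaths of $S$ gives at most $C_1A\sqrt\ell\,b^5\lambda^2$ vertices, where $C_1$ is absolute and does not depend on $C_0$. Taking $C_0=\max\{C_1,2\}$ proves the size bound.

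For the excess, put $x=\log_b\ell$. A head, a long tail, and the edge joining head to tail contribute at most $C_2(1+x)$ in total, for an absolute constant $C_2$. The recursion occurs only when $x>8$, and it replaces $x$ by $2(x-8)/3$. Since
$$C_2(1+x)+3C_2\big(1+\tfrac23(x-8)\big)\le3C_2(1+x),$$
inequality (1) and induction bound the excess by $3C_2(1+x)$. □

**Proposition 1** (Short distances). *For $L\ge1$ and $b\ge C_0\lambda^2$, some set of $O(g\sqrt L\,b^7)$ vertices gives excess $O(1+\log_bL)$ to every pair at distance at most $L$.*

*Proof.* Build the hierarchy for $X=W$, threshold $1/2$, and any $z$. Take one geodesic for each pair. No path belongs to a leaf, since leaves contain no dominators. By the descent rule, each geodesic belongs to some internal part $K$ and has a vertex within distance two of a separator path of $K$.

Split the geodesic at that vertex and assign both pieces to this separator path. By (3), the resulting families have total area at most $3\lambda g$. Apply Lemma 6 to each with $\ell=L+1$, and use (1). □

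### 2.6 Completing the Constructions

*Proof of Theorem 1.* Let $W$ be a minimum dominating set, and put
$$L=g^{2/3},\qquad b=\max\{C_0\lambda^2,\;g^{1/(7k)}\}.$$
Proposition 1 handles the pairs at distance at most $L$ with $O(g^{4/3}b^7)$ vertices. Lemma 3, with $\ell'=L$ and $\ell=3g$, handles the other pairs with $O(g^{4/3}b\lambda^2)$ vertices. Every excess is $O(1+\log_bg)=O(k)$. Finally, add the set $D_0$ from Lemma 1. □

*Proof of Theorem 2.* Let $L$ be a positive integer. Tile the plane with half-open *small squares* of side $1/2$, and group them into $L\times L$ tiles. The vertices in a small square form a clique. A disk of radius one meets at most $25$ small squares, so at most $25\gamma$ of them are occupied.

For each tile, consider the subgraph induced by the concentric $3L\times3L$ square. It contains every geodesic of length at most $L$ that starts in the tile. Each of its components is a unit disk graph that is dominated by one vertex from each small square that it meets. These dominating sets have size at most $36L^2$. Over all tiles and components, their sizes sum to at most $9\cdot25\gamma$.

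Apply Proposition 1 to every component with
$$b=\max\{C_0\log^2(72L^2),\;L^{1/(7k)}\}.$$
The union $D$ of the resulting sets has size $O(\gamma\sqrt L\,b^7)$. In $G$, every pair at distance at most $L$ has excess at most $C'k$, for an absolute constant $C'$. Cutting a geodesic into pieces of length at most $L$ gives
$$\operatorname{ex}_D(u,v)\le C'k\,\big(\operatorname{dist}(u,v)/L+1\big).$$
Choose $L=\lceil C'k/\varepsilon\rceil$, and add the $O(\gamma)$ vertices from Lemma 1. □

**Remark 1.** For unit disk graphs with given coordinates, both constructions run in polynomial time. A maximal independent set can replace the minimum dominating set, and $\Gamma$ has polynomial size. Separators are found by trying all triples, and minimum-link walks by breadth-first search. The recursion in Lemma 6 has logarithmic depth and never increases the number of paths.

If $G$ is not complete, every latency-$s$ CDS is dominating. So, for fixed $k$ and any $s\ge\operatorname{diam}(G)$, we obtain latency $(1+\varepsilon)s+Ck$ with $O(\varepsilon^{-1/2-1/k})\cdot\gamma^{lat}_s(G)$ vertices.

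## 3 The Necessity of Large Backbones

We now show that neither exponent can be improved, even for the diameter alone.

**Theorem 3** (Lower bound). *For every integer $c\ge1$ and every power of two $m\ge16c+40$, there is a connected unit disk graph $G$ with*
$$\gamma(G)=O(c\,m^3\log m),\qquad \operatorname{diam}(G)=\Theta(c\,m^2),\qquad \gamma^{lat}_{\operatorname{diam}(G)+c}(G)\ge m^4.$$

The proof has three steps. We show how to draw certain weighted planar networks with unit edges. We design one in which about $m^2$ pairs have unique shortest paths of a common length. We then overlay slightly shifted copies of the drawing, so that these paths can share few nodes.

Throughout, $q$ is the power of two with $8c+20\le q<16c+40$. Thus, $q$ divides $m$.

### 3.1 Drawing Toll Networks

A *toll network* is a finite graph whose vertices are integer pairs $(t,j)$, where $t$ is the *column* and $j$ is the *row*. Each edge of *layer* $t$ is one of two kinds:

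- a *flat* edge joins $(t-1,j)$ to $(t,j)$;
- a *rising* edge joins $(t-1,j-1)$ to $(t,j)$.

Layer $t$ has an integer *size* $X_t\ge0$. Each of its edges $e$ has an integer *toll* $w(e)\in[0,X_t]$ and has *length* $3+8X_t+2w(e)$. The direction of increasing columns is *forward*.

**Lemma 7.** *Let $H$ arise from a toll network by replacing each edge of length $\ell$ by a path with $q\ell$ edges. Then $H$ can be placed in the plane so that:*

1. *every edge, taken forward, is a unit vector with first coordinate at least $4/5$;*
2. *distinct nonadjacent vertices are at least $6/5$ apart.*

*Proof.* Let $\mathbf u=(4/5,3/5)$, $\mathbf d=(4/5,-3/5)$, and $\mathbf f=(1,0)$. Draw a rising edge of toll $w$ in layer $t$ by repeating the step sequence
$$\mathbf u\,(\mathbf u\mathbf d)^{5w}\,\mathbf f^{\,8(X_t-w)}\,\mathbf u\,\mathbf u$$
$q$ times. The sequence has $3+8X_t+2w$ steps and displacement $(12/5+8X_t,\;9/5)$. For a flat edge, exchange $\mathbf u$ and $\mathbf d$. These drawings fit together when $(t,j)$ has height $\frac{9q}5(2j-t)$ and layer $t$ has width $q(12/5+8X_t)$. Item 1 is clear.

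For item 2, nonconsecutive vertices on one drawn edge differ by at least $8/5$ horizontally. So do interior vertices of edges in different layers.

The edges of one layer occupy distinct horizontal bands of height $9q/5$, and their interior vertices stay at least $3/5$ away from the band boundaries. Thus, interior vertices of different edges of a layer differ by at least $6/5$ vertically.

Finally, two network vertices in one column are at least two bands apart. So a network vertex is at least one band away from each nonincident edge in its two neighboring layers. It is at least $12/5$ away from all other layers and columns. □

### 3.2 A Network with Many Equally Distant Pairs

Write $F(k)=k(k+1)$. A *beam* consists of $2m+1$ vertices in consecutive rows of one column, indexed from the bottom by $i=-m,\dots,m$. The network $\mathcal N$ has the following five sections, from left to right. The integer $\rho\ge12m^2$ is fixed afterward.

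1. **Leads.** Layer $0$ has size $\rho$. For $a=0,\dots,m-1$, it has a flat edge of toll $12m^2-F(3m-a)$ from the *source* $r_a=(-1,a)$ to $(0,a)$.

2. **Core.** Layers $1,\dots,5m$ have size $10m$. In each, every vertex of the preceding column gets both forward edges. Flat edges have toll $0$, and rising edges of layer $t$ have toll $2\pi_t$, where $\pi$ is a permutation of $\{1,\dots,5m\}$. The layers are divided into $q$ *blocks* of $5m/q$ consecutive layers, and $\pi$ maps each block onto one residue class modulo $q$.

3. **Lens.** One layer of size $2\rho$ has a flat edge in row $3m+i$ for each $i=-m,\dots,m$. Its toll is $7m^2-i^2-(4m+2)i$. The right ends form a beam.

4. **Splitter.** There are stages $M=m,m/2,\dots,2$. Stage $M$ starts with $m/M$ beams whose bottom rows are $M(2m+1)$ apart. It has three phases.
   - (a) In $2m+1$ layers of size $2M$, every vertex gets both forward edges. Flat edges have toll $0$ and rising edges have toll $M$. Each beam widens to $4m+2$ rows, which form a *lower* and an *upper* beam.
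   - (b) In $(M/2-1)(2m+1)$ layers of size $0$, lower beams continue along flat edges only, and upper beams along rising edges only.
   - (c) One layer of size $M(3m+1)$ continues all beams along flat edges. The toll is $M(3m+1)$ in a lower beam, and $M(m-i)$ at index $i$ of an upper beam.

5. **Exits.** One layer of size $3m$ continues all beams along flat edges, with toll $2m-i$ at index $i$. The right ends are the *sinks*.

The tolls of the leads and the lens lie in $[0,12m^2]$, so all tolls are admissible.

Any two points of the core, including points inside edges, are joined within the core by a path of length $O(m^2)$. Indeed, one can walk back to column $0$ and change rows using layer $1$. The same argument applies to the splitter together with the exits, since crossing stage $M$ takes length $O(Mm)$. Choose an integer $\rho=O(m^2)$ that is at least $12m^2$ and bounds all of these distances.

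Each stage of the splitter has total edge length $O(m^3)$, as does each of the other four sections. Hence, $\mathcal N$ has total edge length $O(m^3\log m)$.

We label beams by intervals. The first beam has label $[0,2m]$. In stage $M$, a beam labeled $[\alpha,\alpha+2M]$ passes $[\alpha,\alpha+M]$ to its lower beam and $[\alpha+M,\alpha+2M]$ to its upper beam. Put $\theta_a=2m-1-2a$. Let $y_{a,i}$ be the sink that follows index $i$ of the final beam labeled $[\theta_a-1,\theta_a+1]$.

**Lemma 8.** *There is an integer $\sigma=\Theta(m^2)$ with $\sigma\ge24\rho+6$ such that the following hold.*

1. *For all $a$ and $i$, there is a unique shortest $r_a$-$y_{a,i}$ path $P_{a,i}$. It is a forward path of length $\sigma$. In the core, it rises exactly in the layers with $\pi_t\le3m+i-a$.*
2. *Every point of the lens, splitter, and exits is reached from each $r_a$ by a forward path of length at most $\sigma$ that agrees in the core with some $P_{a,i}$.*

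*Proof.* Fix $a$ and write $\theta=\theta_a$. We first consider forward paths only. Between two given columns, these are ranked by their tolls.

*The core and lens.* To reach the lens in row $3m+i$, a path must rise $k=3m+i-a$ times, and $m<k\le4m$. The unique cheapest choice is to rise where $\pi_t\le k$, at toll $F(k)$. Since
$$F(3m+i-a)=F(3m-a)+i^2+(4m+2)i+\theta i,$$
the least toll from $r_a$ to index $i$ of the first beam is $19m^2+\theta i$.

*The splitter.* Let $B_M=19m^2+2(3m+1)(m-M)$, so that $B_{M/2}=B_M+M(3m+1)$. Consider a beam labeled $[\alpha,\alpha+2M]$ at the start of stage $M$, where $M=1$ stands for the end of the splitter. Let $\hat\theta$ be the point of its label nearest to $\theta$. We claim that the least toll to its index $i$ is
$$B_M+(\hat\theta-\alpha)\,i-|\theta-\hat\theta|\,m.\tag{4}$$

This holds for $M=m$. Assume it for some $M\ge2$, and put $\eta=\alpha+M$. Number the rows of the widened beam by $j=-m,\dots,3m+1$. Going from index $i'$ to row $j$ in phase (a) has toll $M(j-i')$. So the least toll to row $j$ is
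$$B_M-|\theta-\hat\theta|\,m+Mj+\min_{i'}\,(\hat\theta-\eta)\,i'.$$
For index $i$ of the lower beam, $j=i$ and $i'\in[-m,i]$. For index $i$ of the upper beam, $j=2m+1+i$ and $i'\in[i,m]$. After adding the tolls of phase (c), the result is $B_{M/2}-|\theta-\hat\theta|m$ plus the following term.

| | $\hat\theta\le\eta$ | $\hat\theta\ge\eta$ |
|---|---|---|
| lower beam | $(\hat\theta-\alpha)i$ | $Mi-(\hat\theta-\eta)m$ |
| upper beam | $-(\eta-\hat\theta)m$ | $(\hat\theta-\eta)i$ |

In all four cases, this is (4) for the new label.

*The exits.* Put $B=B_1+2m$ and $\sigma=2B+\sum_t(3+8X_t)$. Then $\sigma=\Theta(m^2)$, and the leads and lens alone give $\sigma\ge24\rho+6$.

At the final beam whose label is centered at $\theta$, expression (4) equals $B_1+i$. At any other final beam, it is at most $B_1+\max\{0,2i\}-m\le B_1+i$. So every sink is reached with toll at most $B$, with equality for $y_{a,i}$.

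A forward path to $y_{a,i}$ must use the beams whose labels contain $\theta$. For these beams, $\hat\theta=\theta$ is odd and $\eta$ is even. Thus, $i'=i$ is the unique minimizer in every stage, and the route through phase (a) is entirely flat or entirely rising. The cheapest forward path to $y_{a,i}$ is therefore unique.

For item 2, take a cheapest forward path to the left end of an edge and append that edge. It suffices to show that the toll is at most $B$. We have just seen this for the exits. For the lens, the toll is at most $21m^2\le B$. In stage $M$, formula (4) bounds the toll by
$$B_M+2Mm+M(2m+1)=B_{M/2}+Mm$$
in phases (a) and (b), and by the same quantity in phase (c). This is at most $B$, because $B_1-B_{M/2}=(3m+1)(M-2)$.

*Backward edges do not help.* Define $p(0,j)$ to be the toll of the lead of $r_a$ plus $10m\max\{0,j-a\}$. Extend $p$ forward by $p(v)=\min_u\{p(u)+w(uv)\}$, where $u$ ranges over the neighbors of $v$ in the preceding column.

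Starting below row $a$ requires more rises, and starting above it saves at most $10m$ per row. So, from the left ends of the lens onward, $p$ equals the least toll from $r_a$.

Call a run of consecutive rows in a column *$X$-regular* if $p$ increases by an amount in $[0,X]$ from each row to the next. Column $0$ is $10m$-regular. By (4), each beam at the start of stage $M$ is $2M$-regular.

A layer of the core or of phase (a), with size $X$ and rising toll $w\le X$, replaces the values $p(j)$ of a run by
$$p'(j)=\min\{p(j),\;p(j-1)+w\},$$
where nonexistent rows are omitted. This preserves $X$-regularity, since
$$p'(j)\le p(j)\le p'(j+1)\le p(j)+w\le p'(j)+X.$$
In every other layer, a vertex has only one incoming edge. Hence, every forward edge $uv$ in a layer $t\ge1$ satisfies
$$-X_t\le p(v)-p(u)\le w(uv).$$

For $v$ in column $t\ge0$, put $\Phi(v)=2p(v)+\sum_{\tau\le t}(3+8X_\tau)$, and put $\Phi(r_a)=0$. A path from $r_a$ to a sink cannot use another source's lead. Along any other forward edge, $\Phi$ increases by a positive amount that is at most the length of the edge. So every $r_a$-$y_{a,i}$ path has length at least $\Phi(y_{a,i})=\sigma$, and the inequality is strict if the path takes an edge backward. □

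### 3.3 The Unit Disk Graph

*Proof of Theorem 3.* Subdivide and draw $\mathcal N$ as in Lemma 7, obtaining $H$. Call the integers $0,\dots,5m$ *channels*. Every channel is available at every vertex of $H$, with two exceptions in each core layer $t$:

- at interior vertices of a rising edge, only the channels $k\ge\pi_t$ are available;
- at interior vertices of a flat edge, only the channels $k<\pi_t$ are available.

For each vertex $x$ of $H$ and each channel $k$ available there, place a *copy* $x^k$ at the point $x+(k/(50m),0)$. Let $G$ be the unit disk graph of all copies.

The shifts differ by at most $1/10$. So the copies of one vertex form a clique, and copies of distinct nonadjacent vertices are nonadjacent. Now let $xy$ be a forward edge of $H$ with horizontal extent $\xi\ge4/5$, and put $\tau=(k'-k)/(50m)$. The squared distance from $x^k$ to $y^{k'}$ is $1+\tau(2\xi+\tau)$. Therefore,
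$$x^k\text{ and }y^{k'}\text{ are adjacent}\iff k'\le k.\tag{5}$$
In words, a forward step cannot raise the channel.

*Domination number.* One copy of each vertex of $H$ dominates $G$. Thus, $\gamma(G)=O(qm^3\log m)$.

*Diameter.* We show that
$$q\sigma\le\operatorname{diam}(G)\le q\sigma+2.\tag{6}$$
The lower bound follows by projecting paths to $H$ and using Lemma 8.

For the upper bound, first let one vertex lie on a lead and the other in the lens, splitter, or exits. Channel $3m+i-a$ is available along all of $P_{a,i}$. So the path from item 2 of Lemma 8 can be followed in a single channel, with one extra hop at each end.

For the remaining pairs, note that a path of $H$ can be followed in $G$ by changing channel before each of its core edges and once at the end. We therefore measure lengths in $\mathcal N$, counting the core twice. A lead has length at most $10\rho+3$, and a lens edge has length at most $18\rho+3$.

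- If both vertices lie in the leads or core, then length $2(10\rho+3)+2\rho$ suffices.
- If both lie on lens edges, then they lie on a closed walk of length at most $2(18\rho+3)+3\rho$, and half of this suffices.
- Otherwise, neither lies on a lead and at most one lens edge is needed, so length $(18\rho+3)+3\rho$ suffices.

Each of these lengths is less than $\sigma$, which proves (6).

*Backbone size.* Let $D$ be a latency-$(\operatorname{diam}(G)+c)$ CDS. Fix $a$ and $i$, and put $k=3m+i-a$. Take a route of length at most $q\sigma+c+2$ from a copy of $r_a$ to a copy of $y_{a,i}$, with its interior in $D$.

Project the route to $H$, and erase stationary steps and closed subwalks. What remains is a subdivided path of $\mathcal N$, so its length is a multiple of $q$. Since $c+2<q$, Lemma 8 shows that it is the subdivision of $P_{a,i}$. Thus, the route follows $P_{a,i}$ forward, apart from detours attached at no more than $c+2$ vertices. Here, a stationary step counts as a detour.

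Call a block *good* if it is neither first nor last, and no detour is attached in it or in its two neighboring blocks, boundary columns included. One attachment vertex disqualifies at most four blocks. So the number of good blocks is at least
$$q-2-4(c+2)\ge q/2.$$

By (5), the channel never increases while the route crosses a good block and its two neighbors. Recall that $m<k\le4m$ and $q\le m$, and that each block carries a full residue class modulo $q$.

- The preceding block has a layer with $k<\pi_t\le k+q$. There $P_{a,i}$ is flat, so the channel is below $k+q$.
- The following block has a layer with $k-q<\pi_t\le k$. There $P_{a,i}$ rises, so the channel is above $k-q$.

Hence, every channel $k'$ that the route uses in a good block satisfies $|k'-k|<q$.

Let the pair $(a,i)$ *charge* the vertices that its route enters in the layers of good blocks. Each of the $5m/q$ layers of a block contributes at least $80mq$ vertices. So the pair charges at least $200\,qm^2$ vertices of $D$.

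Conversely, a vertex $x^{k'}$ can be charged only by pairs whose value of $k$ is within $q-1$ of $k'$. Different paths $P_{a,i}$ with the same $k$ are vertical translates in the core and are disjoint there. Hence, each vertex is charged fewer than $2q$ times. There are $m(2m+1)$ pairs, so
$$|D|\ge\frac{m(2m+1)\cdot200\,qm^2}{2q}\ge m^4.$$
Since $q=\Theta(c)$, the theorem follows. □

### 3.4 Consequences

**Corollary 1** (The exponent $4/3$ is necessary). *For every integer $c\ge1$, there are connected unit disk graphs with arbitrarily large $\gamma$ and*
$$\gamma^{lat}_{\operatorname{diam}(G)+c}(G)=\Omega\big((\gamma/(c\log\gamma))^{4/3}\big).$$
*For every fixed $C$, there are also such graphs in which latency $\operatorname{diam}(G)+C\log\gamma$ requires $\Omega(\gamma^{4/3}/\log^4\gamma)$ vertices.*

*Proof.* In Theorem 3, we have $\gamma\ge\operatorname{diam}(G)/3=\Omega(m^2)$. Hence, $\log m=O(\log\gamma)$ and $m^3=\Omega(\gamma/(c\log\gamma))$. This gives the first claim. For the second, take $c=\log^2m$, which exceeds $C\log\gamma$ when $m$ is large. □

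**Corollary 2** (The exponent $1/2$ is necessary). *For every $0<\varepsilon\le1/2$ and every integer $\beta\ge1$, there is a connected unit disk graph $G$ such that, for $s=(1+\varepsilon)\operatorname{diam}(G)+\beta$,*
$$\frac{\gamma^{lat}_s(G)}{\gamma(G)}=\Omega\!\left(\frac{\varepsilon^{-1/2}}{\beta\log(1/\varepsilon)}\right).$$

*Proof.* Let $c=2\beta$, and let $C_3$ be an absolute constant with $\operatorname{diam}(G)\le C_3cm^2$ in Theorem 3. Take the largest power of two $m$ with $2C_3\varepsilon m^2\le1$.

If there is no such $m$, or if $m<16c+40$, then $\varepsilon^{-1/2}=O(\beta)$. In this case, any connected unit disk graph that is not complete will do, since its ratio is at least one.

Otherwise, the graph of Theorem 3 has $s\le\operatorname{diam}(G)+c$. Its ratio is $\Omega(m/(c\log m))$, and $m=\Theta(\varepsilon^{-1/2})$. □

## 4 Conclusion

In unit disk graphs with hop-based distances, nearly optimal latency has a cost that is bounded in terms of the domination number but does not disappear. The worst-case backbone size is governed by $\gamma^{4/3}$ under small additive slack, and by $\gamma/\sqrt\varepsilon$ under slack $1+\varepsilon$ with a small additive term. With the logarithmic allowances of Table 1, protecting every pairwise distance costs no more in the worst case than protecting the diameter, up to polylogarithmic factors.

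Several questions remain. For a particular large constant slack $c$, we locate the exponent only between $4/3$ and $4/3+O(1/c)$. We have not optimized the logarithmic factors, and we do not know the least additive slack that always permits size $O(\gamma)$. Our lower bounds compare a backbone with $\gamma$, so they leave room for better approximation ratios against $\gamma^{lat}_s$ itself. Finally, the weighted and fault-tolerant models of Validi and Buchanan (2020) are not covered by our results.
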